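# Nearly Instance-Optimal Maximum Error for Query Workloads under User-Level Personalized Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under *personalized differential privacy (PDP)*, each user chooses their own privacy parameter. The personalized truncation mechanism of Sun, Dong, Qiu and Yi answers one sum query almost as well as the best choice of thresholds, and handles $k$ queries by dividing the budget. We ask how well $k$ queries can be answered by *any* mechanism. Our benchmark is the maximum error of the best pure PDP mechanism that is designed for the given instance and has to be accurate only on nearby sub-instances. For privacy parameters at most 1, we prove two results.

First, for every workload of $k$ integer-valued linear queries over $N$ record types, one pure PDP mechanism matches this benchmark on every instance, up to a factor of $\log N\cdot\mathrm{polylog}\,k$ and a doubly logarithmic dependence on the benchmark. A user may own any number of records, and a record may have any number of owners, so select-join-aggregate queries with self-joins are covered. The factor $\log N$ is necessary. This mechanism is not computationally efficient.

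Second, suppose each value is non-negative, has one owner and enters one query. Then an efficient pure PDP mechanism matches the benchmark up to polylogarithmic factors, even if the queries arrive online and are chosen adaptively.

## 1 INTRODUCTION

A private database is rarely asked just one question. A report, a data cube or a single `GROUP BY` clause requests many sums $Q(\mathbf I)=(Q_1(\mathbf I),\dots,Q_k(\mathbf I))$ over the same instance $\mathbf I$. In a relational database these sums range over join results. Each join result may belong to several users, and each user may own many of them. Under PDP [19], the answers together may reveal only $\Phi(u)$ about user $u$, where $\Phi$ is a public privacy specification. We measure accuracy by the largest error among the $k$ answers.

**Personalized truncation.** For $k=1$, Sun et al. [28] cap the contribution of each user $u$ at a threshold $\boldsymbol\tau(u)$. Their mechanism comes within polylogarithmic factors of

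$$\min_{\boldsymbol\tau}\Big(\mathrm{Sum}(\mathbf I)-\mathrm{Sum}(\mathbf I_{\boldsymbol\tau})+\max_u\frac{\boldsymbol\tau(u)}{\Phi(u)}\Big),\tag{1}$$

where $\mathbf I_{\boldsymbol\tau}$ is the truncated instance. For one query, it therefore costs little not to know the right thresholds.

**Many queries.** For several queries, [28, Section 6.1] divides the budget and runs this mechanism on each. A designer who knew the instance could do much better. They could spend each user's budget only where it matters, and exploit relations among the queries that happen to hold on the data.

*Example 1.1.* Take a graph whose nodes are users, in which node $u$ has degree at most $\tau\Phi(u)$. Each query counts the edges whose attributes satisfy a predicate. The $k$ predicates are unrelated over the attribute domain. On the edges that actually occur, however, their value vectors span only $s\ll k$ dimensions. With the budget divided evenly, keeping every edge requires noise of scale $k\tau$. Our mechanism has error $\widetilde O(s\tau)$ (see Example 4.2). It is told neither $\tau$ nor the subspace, and it remains private on graphs with no such structure. □

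**The best mechanism for an instance.** To account for every saving of this kind, we let the competitor be arbitrary. Let $\mathrm{OPT}(\mathbf I)$ be the least error of a $\Phi$-PDP mechanism chosen with full knowledge of $\mathbf I$ and the queries. It must be accurate only on instances obtained from $\mathbf I$ by deleting records of users whose budgets total at most $2k\ln(4k)$. Write $\mathrm{OPT}^+=\max\{1,\mathrm{OPT}\}$.

For non-negative queries, one competitor fixes the best division of each user's budget and the best thresholds for each query. Deleting records never increases its truncation bias. So $\mathrm{OPT}(\mathbf I)$ is at most $\ln(4k)$ times the largest resulting value of (1), and it can be far smaller.

**Our results.** Assume $\Phi\le 1$. For any $k$ integer-valued linear queries over $N$ record types, Theorem 6.3 gives a pure $\Phi$-PDP mechanism whose maximum error on every instance is, with probability $1-\beta$,

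$$O\Big(\ln^{4.5}(2k)\cdot\ln\frac{2Nk\,\ln(4\,\mathrm{OPT}^+(\mathbf I))}{\beta}\Big)\cdot\mathrm{OPT}^+(\mathbf I).\tag{2}$$

Here $\log_2 N$ is the number of bits in the attributes of one join result that the queries read. Outside the double logarithm, the ratio does not depend on the number of users, the records per user, the owners per record, or the spread of the budgets. Both the factor $\ln N$ and a neighborhood radius nearly linear in $k$ are necessary (Proposition 7.1). The result is information-theoretic, and we claim no running time for it.

One cannot obtain (2) by treating each user's data as a single tuple. The logarithm of the domain size would then grow with the number of records per user, and shared records could not be represented. Our proof shows that on an instance with small $\mathrm{OPT}$, the total contribution of users with combined budget $r$ can be approximately described in far fewer than $r$ bits, however many records they own.

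Our second result is efficient and online. Suppose that at most $n$ users are present, and that each value lies in $\{0,\dots,B\}$, has one owner and enters one query. Queries arrive adaptively and must be answered at once. Theorem 5.3 gives a pure PDP mechanism whose $j$-th answer has error $O(\log^7(2nkB/\beta\varepsilon_{\min}))$ times the value of $\mathrm{OPT}^+$ for the first $j$ queries. In this setting, personal budgets can thus be spent almost as well as if the data and all future queries were known.

## 2 RELATED WORK

PDP was introduced in [13, 19]. The mechanism of [28] builds on R2T [10], and both concern one query. Benchmarks based on deleting data appear in [9, 10, 14] for scalar quantities, and Dick et al. [9] ask whether their notion can be attained in high dimensions. For multiple relational queries, Dong, Sun and Yi [11] obtain $\ell_2$ error $\widetilde O(\sqrt k)$ times the largest $\ell_2$ contribution of a user, under approximate DP with a uniform budget. That bound does not adapt to relations among the queries.

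Geometric mechanisms [3, 18, 27] are nearly optimal for a given *workload*, in the worst case over databases with one record per user. Fitzsimons [16] recently obtained the conjectured worst-case maximum error under pure DP, also with one record per user. We know of no published mechanism that competes with all user-level mechanisms on every instance of an arbitrary workload, even for uniform budgets.

Individual accounting [13, 15] tracks each user's privacy loss and drops users whose budget is spent. It does not say when spending is worthwhile. Kaplan et al. [20] test queries while charging only the users involved in positive tests, under approximate DP. Ghazi et al. [17] use subsampling to obtain pure DP for such tests. Section 5 uses both ideas, along with levels like those of dynamic dense-subgraph algorithms [2] and the maximum of underestimates from [10, 28].

Section 6 also draws on known ideas. Selecting from a net of small databases is due to [4]. Scoring an output by its distance to a well-behaved dataset follows [1, 21], and [5] applies such scores to low-dimensional sketches. Our compression argument combines volume sampling [7], Maurey's empirical method, and the minimax argument of Moran and Yehudayoff [24]. The link between privacy and discrepancy used in Section 4 is due to [25].

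## 3 PRELIMINARIES

### 3.1 The Privacy Model

We use the user-level model of [28], with a type attached to each value. Let $\mathcal U$ be a countable set of users and $\Phi:\mathcal U\to(0,1]$. Write $\Phi(T)=\sum_{u\in T}\Phi(u)$. Let $\mathcal X$ be a set of $N$ *types*. A *workload* assigns a vector $q_x\in\mathbb Z^k$ to each type $x$. Unless marked otherwise, $\|\cdot\|$ is the $\ell_\infty$ norm, and $0<\beta<1$.

A *record* is a pair $\rho=(\boldsymbol u,x)$, where $\boldsymbol u$ is a finite nonempty set of *owners*. An instance $\mathbf I$ gives positive integer values to finitely many records, called its records, and 0 to all others. Put

$$v_\rho=\mathbf I(\rho)\,q_x,\qquad Q(\mathbf I)=\sum_\rho v_\rho .$$

The problem of [28] is the case $k=N=1$.

We write $\mathbf J\preceq\mathbf I$ if $\mathbf J$ consists of some of the records of $\mathbf I$, with the same values. Two instances are *neighbors on $u$* if one contains the other and $u$ owns every record on which they differ. A mechanism $\mathcal M$ is *$\Phi$-PDP* if $\Pr[\mathcal M(\mathbf I)\in A]\le e^{\Phi(u)}\Pr[\mathcal M(\mathbf I')\in A]$ for all such pairs and all events $A$.

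The *cost* $c(\mathbf J)$ is the least $\Phi(T)$ over sets $T$ that contain an owner of every record of $\mathbf J$. Deleting records one user at a time shows that $\mathcal M(\mathbf I)$ and $\mathcal M(\mathbf I\setminus\mathbf J)$ give every event the same probability up to a factor $e^{c(\mathbf J)}$.

Let $\mathrm{dist}(\mathbf I,\mathbf I')$ be the cost of the set of records on which $\mathbf I$ and $\mathbf I'$ differ. It satisfies the triangle inequality and is at most $\Phi(u)$ for neighbors on $u$. Restricting both instances to those records gives $\mathbf J\preceq\mathbf I$ and $\mathbf J'\preceq\mathbf I'$ with

$$Q(\mathbf I)-Q(\mathbf I')=Q(\mathbf J)-Q(\mathbf J'),\qquad c(\mathbf J),c(\mathbf J')\le\mathrm{dist}(\mathbf I,\mathbf I').\tag{3}$$

**Definition 3.1.** $\mathrm{OPT}(\mathbf I)$ is the infimum of those $\alpha$ for which some $\Phi$-PDP mechanism $\mathcal M$ satisfies

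$$\Pr\big[\|\mathcal M(\mathbf I\setminus\mathbf J)-Q(\mathbf I\setminus\mathbf J)\|\le\alpha\big]\ge 3/4$$

for every $\mathbf J\preceq\mathbf I$ with $c(\mathbf J)\le 2k\ln(4k)$.

### 3.2 PDP Basics

Privacy specifications add under adaptive composition [19]. Call a function of the instance *Lipschitz* if it changes by at most $\Phi(u)$ between neighbors on $u$. The standard proofs of the next two lemmas [12] treat one pair of neighbors at a time, so they apply to PDP unchanged.

**Lemma 3.2 (Exponential mechanism [23]).** *For each candidate $y\in Y$, let $g(\cdot,y)$ be Lipschitz or identically $\infty$. Sampling $y$ with probability proportional to $e^{-\eta g(\mathbf I,y)/2}$ is $\eta\Phi$-PDP, provided the normalizer is positive and finite. If $Y$ is finite, then with probability $1-\beta$ the sampled score exceeds the minimum by at most $(2/\eta)\ln(|Y|/\beta)$.*

**Lemma 3.3 (Sparse vector).** *Let $g_0,g_1,\dots$ be Lipschitz, and let $\nu,\nu_0,\nu_1,\dots$ be independent $\mathrm{Lap}(1)$ variables. Returning the first $i$ with $g_i(\mathbf I)+4\nu_i/\eta\le2\nu/\eta$ is $\eta\Phi$-PDP.*

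### 3.3 Geometric Basics

For a $d\times n$ matrix $A$, let $Z(A)=A[0,1]^n$. For a set $S$ of columns, let $\mathrm{vol}(A_S)=\sqrt{\det(A_S^{\top}A_S)}$, which is 1 for $S=\emptyset$. Define

$$G(A)=\sum_S\mathrm{vol}(A_S).$$

We use four known facts.

**(F1)** $G(A)=\int_{\mathbb R^d}\exp(-\pi\min_{z\in Z(A)}\|y-z\|_2^2)\,dy$. This combines the formula for the intrinsic volumes of a zonotope with Hadwiger's formula for the Wills functional [26]. As a function of the set $Z(A)$, the integral is monotone, translation invariant and subadditive under unions. For a box with sides $a_1,\dots,a_d$ it equals $\prod_j(1+a_j)$.

**(F2)** [22] Suppose every set of columns of $A$ has a $\pm1$ signed sum of norm at most $\Delta$. Then every point of $Z(A)$ is within $\Delta$ of the sum of some set of columns.

**(F3)** [6] For every matrix $V$ with $k$ rows there is a matrix $V'$ with $O(k\ln 2k)$ columns, each a positive multiple of a column of $V$, such that $\|V^\top y\|_1\le\|V'^\top y\|_1\le2\|V^\top y\|_1$ for all $y$.

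**(F4)** Any $p$ affine functions on a $D$-dimensional space have at most $(2p+1)^D$ sign patterns in $\{-,0,+\}^p$. This is the usual bound on the faces of a hyperplane arrangement.

## 4 THE SHAPE OF AN EASY INSTANCE

We first extract a geometric property from the existence of an accurate mechanism. Both of our algorithms use only this property. Let $Z(\mathbf J)=Z(V)$, where $V$ has a column $v_\rho$ for each record of $\mathbf J$. An *$\alpha$-cube* is a closed $\ell_\infty$ ball of radius $\alpha$.

**Definition 4.1.** An instance $\mathbf I$ is *$\alpha$-narrow* if, for every $\mathbf J\preceq\mathbf I$, the set $Z(\mathbf J)$ can be covered by at most $2e^{c(\mathbf J)}$ $\alpha$-cubes.

*Example 4.2.* In Example 1.1, $Z(\mathbf J)$ lies in an $s$-dimensional subspace, within distance $\tau c(\mathbf J)$ of 0. The usual volume bound covers it with $(1+2\tau c(\mathbf J)/\alpha)^s$ $\alpha$-cubes. So the instance is $2s\tau$-narrow. □

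**Theorem 4.3.** *There is an absolute constant $C$ such that $\mathbf I$ is $(C\alpha\ln 2k)$-narrow for every $\alpha>\mathrm{OPT}(\mathbf I)$.*

*Proof.* Take $\mathcal M$ from Definition 3.1, and put $\mathcal M'(\mathbf J)=Q(\mathbf I)-\mathcal M(\mathbf I\setminus\mathbf J)$. If $c(\mathbf J)\le r^*:=2k\ln(4k)$, then $\mathcal M'(\mathbf J)$ is within $\alpha$ of $Q(\mathbf J)$ with probability at least $3/4$.

*Sub-instances of large cost.* If $c(\mathbf J)\le1$, then $\|Q(\mathbf J)\|\le2\alpha$. Otherwise the $\alpha$-cube around $Q(\mathbf J)$ would have probability at least $3/4$ under $\mathcal M'(\mathbf J)$ and at most $1/4$ under $\mathcal M'(\emptyset)$, although $3>e$.

A set of users with total budget $c$ splits into at most $2c+1$ groups of budget at most 1. Hence, when $c=c(\mathbf J)\ge1$, all of $Z(\mathbf J)$ is within $2\alpha(2c+1)\le6\alpha c$ of 0. For $c>r^*$, it is therefore covered by $(2c)^k\le e^c$ cubes of radius $6\alpha$. From now on let $c(\mathbf J)\le r^*$.

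*Packing.* Take a maximal subset of $\{Q(\mathbf J'):\mathbf J'\preceq\mathbf J\}$ with pairwise distances greater than $2\alpha$. The $\alpha$-cubes around its points are disjoint, and each has probability at least $\frac34e^{-c(\mathbf J)}$ under $\mathcal M'(\emptyset)$. So it has at most $\frac43e^{c(\mathbf J)}$ points, and every $Q(\mathbf J')$ is within $2\alpha$ of one of them.

*Rounding.* It remains to show that each point of $Z(\mathbf J)$ is within $O(\alpha\ln2k)$ of some $Q(\mathbf J')$. Let $E$ be a set of $m$ records of $\mathbf J$, with $1\le m\le k$. Let $F\subseteq E$ be uniformly random, and let $Y=\mathcal M'(F)$.

Given $Y$, subsets that differ in one record have posterior probabilities within a factor $e$. So no subset has posterior probability above $(1+1/e)^{-m}$. For some value of $Y$, the subsets whose answer is within $\alpha$ of $Y$ have posterior mass at least $3/4$. There are then at least $\frac34(1+1/e)^m$ of them.

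This number exceeds the size of a Hamming ball of radius $m/20$, which is 1 for $m<20$ and at most $1.22^m$ in general. So two of these subsets differ in more than $m/20$ records. Their difference assigns signs to those records, with a signed sum of norm at most $2\alpha$. Repeating on the unsigned records gives all of $E$ a signed sum of norm $O(\alpha\ln 2k)$.

Finally, each point of $Z(\mathbf J)$ has a representation with at most $k$ fractional coefficients, namely a vertex of the polytope of its representations. Apply (F2) to the corresponding records. □

The next lemma lets us lower the cost of a sub-instance by a factor $L$, in exchange for a factor $L$ in accuracy. The sharing of records enters here.

**Lemma 4.4.** *Let $\mathbf I$ be $\alpha$-narrow, and let $\mathbf J\preceq\mathbf I$ have matrix $V$. Let $V_R$ be formed from a list $R$ of $d$ rows of $V$, with repetitions allowed. For all $L\ge1$ and $\lambda>0$,*

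$$G(\lambda V_R)\le2\exp\big(2c(\mathbf J)/L+2\lambda L\alpha d\big).$$

*Proof.* Let $T$ attain $c(\mathbf J)$, and assign each record to one of its owners in $T$. Form $T'$ by keeping each user of $T$ independently with probability $1/L$. Let $U$ be the matrix of the records assigned to $T'$.

A set $S$ of records is assigned to at most $|S|$ users, so it survives with probability at least $L^{-|S|}$. Comparing terms gives $G(\lambda V_R)\le\mathbf E\,G(\lambda LU_R)$. By narrowness and (F1),

$$G(\lambda LU_R)\le2e^{\Phi(T')}(1+2\lambda L\alpha)^d.$$

Since $e^x-1\le2x$ on $[0,1]$, we have $\mathbf E\,e^{\Phi(T')}\le e^{2\Phi(T)/L}$. □

Call a workload *separate* if $\mathcal X=\{1,\dots,k\}$ and $q_j$ is the $j$-th unit vector.

**Corollary 4.5.** *Let $\mathbf I$ be $\alpha$-narrow and $\mathbf J\preceq\mathbf I$.*

*(a) $\|Q(\mathbf J)\|\le110\,\alpha\max\{1,c(\mathbf J)\}$.*

*(b) If the workload is separate, the $d$-th largest coordinate of $Q(\mathbf J)$ is at most $110\,\alpha\max\{1,c(\mathbf J)/d\}$.*

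*Proof.* Use $L=\max\{1,c(\mathbf J)/d\}$ and $\lambda=1/(L\alpha)$. Lemma 4.4 gives $G(\lambda V_R)\le2e^{4d}\le110^d$.

For (a), take $d=1$ and $R=(j)$, so that $G(\lambda V_R)\ge\lambda|Q_j(\mathbf J)|$. For (b), let $R$ list the $d$ largest coordinates. Then $Z(V_R)$ is a box, and $G(\lambda V_R)=\prod_{j\in R}(1+\lambda Q_j(\mathbf J))$. □

## 5 ONLINE SUM ESTIMATION

We begin with a case that has an efficient solution. The workload is separate, and each record has one owner. Write $x_{uj}\in\{0,\dots,B\}$ for the value of user $u$ in query $j$. We are given a bound $n$ on the number of users present and a bound $\varepsilon_{\min}\le\Phi$. Only accuracy depends on these bounds.

In round $j$ the analyst, having seen the earlier answers, chooses a function of a user's private data. Its value on the data of $u$ is $x_{uj}$, and absent users have value 0. The mechanism must then estimate $Q_j=\sum_ux_{uj}$. Let $\mathbf I_j$ be the instance formed by the first $j$ queries.

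The benchmark $\mathrm{OPT}(\mathbf I_j)$ treats each $x_{uj}$ as its own record. This is exact when the queries concern different groups, time periods or fields. If queries reuse values, it still accounts for every choice of thresholds and budget division, but not for the reuse of answers.

*Example 5.1.* Let $\Phi\equiv1$. Each of $n$ users is first the only contributor to $n$ queries, with value 1. A last query has value 1 for everyone. Answering 0 until the last query shows that $\mathrm{OPT}=O(1)$.

Now consider adding noise of a fixed scale $b$ and dropping users whose budget is spent. Either $b>n$, or every user is dropped before the last query. In both cases the error is $\Omega(n)$. □

Users should therefore pay only for queries to which they collectively matter. Algorithm 1 sorts users into *levels* by how much they have spent. Each level has a *gate*, which opens when the level's contribution is large. Users pay only when their gate opens, and they move up after spending one level's allowance. We show that each level holds at most half the budget of the level below it, so logarithmically many levels suffice.

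Let $m=\lceil C_0\log_2(2nkB/\beta\varepsilon_{\min})\rceil$ for a sufficiently large constant $C_0$, and put

$$\varphi(u)=\frac{\Phi(u)}{8m^2},\qquad p(s)=\frac1{1+e^{\,m-s/m}}.$$

A *cell* is a pair $(i,\ell)\in\{1,\dots,m\}^2$, consisting of a scale and a level.

> **Algorithm 1: Online PDP Sum**
>
> For each cell, draw a secret sample $S$ containing each user $u$ independently with probability $\varphi(u)$. At each scale, put every user on level 1 with load 0. In round $j$:
>
> 1. For each cell $(i,\ell)$:
>    - Let $a_{uj}=\min\{1,\,x_{uj}/(2^i\varphi(u))\}$ if $u$ is on level $\ell$ at scale $i$, and $a_{uj}=0$ otherwise.
>    - Let $\mu_j=\sum_u\varphi(u)a_{uj}$ and $s_j(S)=\sum_{u\in S}a_{uj}$.
>    - Open the gate with probability $p(s_j(S))$.
>    - If it opens, set $y_{i\ell}=2^i(\mu_j+\mathrm{Lap}(1)-m)$, and add $a_{uj}$ to the load of each $u$ at scale $i$. Otherwise set $y_{i\ell}=0$.
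> 2. At each scale, move every user with load at least 1 up one level, and reset that load to 0.
> 3. Output $\max_i\sum_\ell y_{i\ell}$.

For the analysis, fix the analyst's coins, and let the *transcript* contain all gates and all $y_{i\ell}$. The transcript and the data of $u$ determine every $a_{uj}$. In each cell, the $a_{uj}$ of one user sum to at most 2 over the open rounds.

The samples are independent, so the density of a transcript factors over the cells. Each cell contributes its Laplace densities and the factor $\mathbf E_S\,\mathcal L(S)$, where

$$\mathcal L(S)=\prod_{j\text{ open}}p(s_j(S))\prod_{j\text{ closed}}\big(1-p(s_j(S))\big).$$

Since $p$ is increasing and $(\ln p)'\le1/m$,

$$\mathcal L(S\cup\{u\})\le e^{2/m}\mathcal L(S)\le2\mathcal L(S).\tag{4}$$

Both the queries and the levels depend on earlier gates, and so on the samples. We must show that the gates remain reliable.

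**Lemma 5.2.** *With probability at least $1-\beta$, the following hold in every cell and round. The gate is closed if $\mu_j\le1$, the gate is open if $\mu_j\ge3300m^2$, and the Laplace variable has magnitude at most $m$.*

*Proof.* Fix a cell and a round $j$. Given the earlier transcript, $S$ has a posterior distribution $W$, proportional to its prior times the likelihood $\mathcal L$ of the earlier rounds.

*Small $\mu_j$.* By (4), given all other memberships, $u\in S$ has posterior probability at most $2\varphi(u)$. Hence $\mathbf E_W\,e^{s_j(S)/m}\le e^{4\mu_j/m}$. Since $p(s)\le e^{s/m-m}$, a gate with $\mu_j\le1$ opens with probability at most $e^{1-m}$.

*Large $\mu_j$.* Put $H_u=\sum_{h<j}a_{uh}\,p(s_h(S))$, and let $o_h$ indicate that the gate opens in round $h$. Because $1-e^{-a}\ge a/2$ on $[0,1]$, the process

$$\exp\sum_h a_{uh}\big(p(s_h(S))/2-o_h\big)$$

is a supermartingale given the samples. As $\sum_ha_{uh}o_h\le2$, it follows that, unconditionally, $\Pr[H_u>2m]\le e^{2-m}$.

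Now condition on an earlier transcript for which $\mu_j\ge3300m^2$. Call $S$ *bad* if $s_j(S)\le2m^2$ and $H_u\le2m$ for all $u$. We bound $W(\text{bad})$ by a moment argument of the kind used in adaptive data analysis [8].

Add to a bad $S$ a set $A$ of $m$ further users. Each $s_h$ rises by at most $m$, so $p(s_h)$ rises by a factor of at most $e$. Since $(\ln(1-p))'=-p/m$,

$$\ln\frac{\mathcal L(S\cup A)}{\mathcal L(S)}\ge-\frac em\sum_{u\in A}H_u\ge-6m.$$

Therefore

$$W(S\cup A)\prod_{u\in A}a_{uj}\ \ge\ e^{-6m}\,W(S)\prod_{u\in A}\varphi(u)a_{uj}.$$

Sum this over bad $S$ and over ordered $m$-tuples $A$ of distinct users outside $S$. Each union has $s_j(S\cup A)\le3m^2$, so the left side totals at most $(3m^2)^m$. On the right, each successive member of $A$ ranges over users whose values $\varphi(u)a_{uj}$ total at least $\mu_j-3m^2$. Thus

$$W(\text{bad})\le\Big(\frac{3e^6m^2}{\mu_j-3m^2}\Big)^m\le e^{-m}.$$

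If $s_j(S)>2m^2$, the gate stays closed with probability at most $e^{-m}$. Also $\Pr[|\mathrm{Lap}(1)|>m]=e^{-m}$. Over all cells and rounds, the failure probability is at most $km^2(e+ne^2+3)e^{-m}\le\beta$. □

**Theorem 5.3.** *For separate workloads with one owner per record, Algorithm 1 is $\Phi$-PDP against adaptive analysts and takes $O(nm^2)$ operations per round. With probability at least $1-\beta$, for all $j\le k$ its $j$-th answer has error $O(m^7)\cdot\mathrm{OPT}^+(\mathbf I_j)$.*

*Proof. Privacy.* Fix a transcript, and compare the database containing $u$ with the one lacking $u$. The values $a_{vj}$ of all other users are the same in both. In one cell, the Laplace densities change by a factor within $e^{\pm2\varphi(u)}$. By (4), $\mathbf E_S\mathcal L(S)$ changes by a factor in $[1-\varphi(u),1+\varphi(u)]$.

The loss is thus at most $4\varphi(u)$ per cell and $\Phi(u)/2$ in total. Any change to the data of $u$ is a removal followed by an addition, so it costs at most $\Phi(u)$.

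*Utility.* Assume the event of Lemma 5.2. Then $y_{i\ell}\le2^i\mu_j$ in every cell, so no scale overestimates $Q_j$. It suffices to find one scale that is accurate.

Fix $j$, and let $\mathbf I_j$ be $\alpha$-narrow with $\alpha\ge1$. We may assume $\alpha\le nB$. Let $b=2^i$ be the least power of two with

$$b\ge1760\,m^2\alpha(1+\ln k).$$

The choice of $m$ ensures $i\le m$. Let $T_\ell$ be the present users who have reached level $\ell$ at this scale by the end of round $j$. Write $x_h(T)=\sum_{u\in T}x_{uh}$.

Each user of $T_{\ell+1}$ gathered load at least 1 in cell $(i,\ell)$. So $b\,\varphi(T_{\ell+1})$ is at most the sum of $b\mu_h$ over the open rounds $h\le j$ of that cell. In each such round,

$$110\alpha<b<b\mu_h\le x_h(T_\ell).$$

Apply Corollary 4.5(b) to the records of $T_\ell$. The $d$-th largest of these values $x_h(T_\ell)$ is at most $110\alpha\Phi(T_\ell)/d$. Summing over $d$ gives

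$$\Phi(T_{\ell+1})\le\frac{8m^2\cdot110\,\alpha(1+\ln k)}b\,\Phi(T_\ell)\le\frac{\Phi(T_\ell)}2.$$

Hence $\Phi(T_{m+1})\le n2^{-m}<\varepsilon_{\min}$, so every user is on one of the $m$ levels in round $j$.

Let $T=\{u:x_{uj}>b\varphi(u)\}$. By Corollary 4.5(a) and $b\varphi\ge110\alpha\Phi$, the truncation bias $x_j(T)-b\varphi(T)$ is at most $110\alpha$. A closed gate loses at most $3300m^2b$, and an open gate at most $2mb$. The error of this scale is therefore $O(m^3b)=O(m^6\alpha)$. By Theorem 4.3 we may take $\alpha=O(m)\cdot\mathrm{OPT}^+(\mathbf I_j)$. □

## 6 ARBITRARY WORKLOADS UNDER USER-LEVEL PDP

We now allow any workload, given in advance, and any pattern of ownership. A mechanism that knew the sets $Z(\mathbf J)$ could search their small covers. These sets are private, however, and different narrow instances can have unrelated ones. The main step is to show that one small public set approximates the answers of all narrow instances of bounded cost.

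### 6.1 A Public Codebook

Fix an integer $\sigma\ge1$ and a real $\theta>0$. For $y\in\mathbb R^k$, obtain $[y]$ by clipping each coordinate to $[-\sigma\theta,\sigma\theta]$ and rounding it down to a multiple of $\theta$. Let $h$ be the least odd integer greater than $18\ln k$.

The *codebook* $\mathcal C(\sigma,\theta)$ consists of all coordinatewise medians of $[y_1],\dots,[y_h]$, where each $y_i$ lies in the span of at most $18\sigma$ of the vectors $q_x$. It does not depend on the instance.

The vector $[y]$ is determined by the signs of $k(2\sigma+1)$ affine functions of $y$. There are at most $N^{18\sigma}$ spans to consider, so (F4) gives

$$\ln|\mathcal C(\sigma,\theta)|\le18\,\sigma h\ln(7Nk\sigma).\tag{5}$$

**Lemma 6.1.** *Suppose $G(2A)\le2^s$ for a positive integer $s$. Then every vector $Af$ with $\|f\|\le1$ is within Euclidean distance $2\sqrt s$ of the span of at most $3s$ columns of $A$.*

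*Proof.* Draw a set $S$ of columns with probability $\mathrm{vol}(A_S)/G(A)$. Then $\mathbf E\,2^{|S|}=G(2A)/G(A)\le2^s$, so $\mathbf E|S|\le s$.

Let $b_i$ be the component of column $i$ orthogonal to the span of $A_S$. For $i\notin S$ we have $\mathrm{vol}(A_S)\|b_i\|_2=\mathrm{vol}(A_{S\cup\{i\}})$. Hence

$$\mathbf E\sum_i\|b_i\|_2=\frac1{G(A)}\sum_{S'}|S'|\,\mathrm{vol}(A_{S'})=\mathbf E|S|.$$

So we can fix $S$ with $|S|+D\le2s$, where $D=\sum_i\|b_i\|_2$. If $D=0$, we are done.

Otherwise draw $s$ indices independently, choosing $i$ with probability $\|b_i\|_2/D$, and average the vectors $Df_ib_i/\|b_i\|_2$. The average has mean $\sum_if_ib_i$ and mean squared error at most $D^2/s\le4s$. For some outcome, $S$ and the drawn columns therefore span a point within $2\sqrt s$ of $Af$. □

**Theorem 6.2.** *There is an absolute constant $C_2$ with the following property. Let $L\ge1$ and $\theta\ge C_2L\alpha\sqrt{\ln2k}$. If $\mathbf I$ is $\alpha$-narrow, $\mathbf J\preceq\mathbf I$ and $c(\mathbf J)\le L\sigma$, then $Q(\mathbf J)$ is within $2\theta$ of a point of $\mathcal C(\sigma,\theta)$.*

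*Proof.* Let $z=Q(\mathbf J)$, let $V$ be the matrix of $\mathbf J$, and take $V'$ from (F3). Say they have $n$ and $n'$ columns. The norms in (F3) are support functions, so

$$V[-1,1]^n\subseteq V'[-1,1]^{n'}\subseteq2V[-1,1]^n.$$

Thus $z=V'f$ for some $f$ with $\|f\|\le1$. Also, by (F1), $G(2\lambda V'_R)\le G(4\lambda V_R)$ for every $\lambda>0$ and every list $R$.

Call $y\in\mathbb R^k$ *sparse* if it lies in the span of at most $18\sigma$ columns of $V'$. Its *bad set* is $\{j:|y_j-z_j|>\theta\}$. By (F4), sparse vectors have at most $((n'+1)(4k+1))^{18\sigma}$ distinct bad sets. This is less than $e^{K\sigma/18}$ for an integer $K=O(\ln2k)$. Choose $C_2$ so that $\theta\ge120L\alpha\sqrt K$.

We claim that for every distribution $P$ on the queries, some sparse vector has a bad set of probability at most $1/3$. Draw a list $R$ of $d=K\sigma$ queries independently from $P$. By Hoeffding's inequality, a fixed set of probability above $1/3$ contains at most $d/6$ of them with probability at most $e^{-d/18}$. So we can fix $R$ such that every bad set of probability above $1/3$ contains more than $d/6$ entries of $R$.

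Put $\lambda=\sigma/(8L\alpha d)$. Lemma 4.4 gives

$$G(2\lambda V'_R)\le G(4\lambda V_R)\le2e^{3\sigma}\le2^{6\sigma}.$$

Apply Lemma 6.1 to $A=\lambda V'_R$ with $s=6\sigma$. It yields a sparse $y$ with

$$\|y_R-z_R\|_2\le2\sqrt{6\sigma}/\lambda\le40L\alpha\sqrt{Kd}\le\theta\sqrt d/3.$$

At most $d/9$ entries of $R$ lie in the bad set of $y$. This proves the claim.

There are finitely many bad sets, so the minimax theorem applies. It gives a distribution on sparse vectors under which each query is bad with probability at most $1/3$. Draw $y_1,\dots,y_h$ from it independently. A fixed query is bad for at least half of them with probability at most $e^{-h/18}<1/k$. Hence there is a choice for which every query is bad for fewer than half.

By Corollary 4.5(a), $\|z\|\le110\alpha L\sigma\le\sigma\theta$. So clipping moves no coordinate away from $z$, and rounding adds at most $\theta$. The median of the $[y_i]$ is therefore within $2\theta$ of $z$. Every column of $V'$ is a multiple of some $q_x$, so this median belongs to $\mathcal C(\sigma,\theta)$. □

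### 6.2 The Mechanism

Suppose we hold an estimate that is accurate for some narrow instance at distance $r$ from the input. By (3) and Theorem 6.2, the correction it needs can be described in $\widetilde O(r/L)$ bits. Selecting this correction privately gives an estimate that is accurate for a narrow instance at distance $\widetilde O(r/L)$. For polylogarithmic $L$, the distance halves.

Let $\mathcal E_\alpha$ be the set of all $\alpha$-narrow instances. It is public and contains the empty instance. Define

$$g_{\alpha,\Delta}(\mathbf I,y)=\inf\{\mathrm{dist}(\mathbf I,\mathbf I'):\mathbf I'\in\mathcal E_\alpha,\ \|Q(\mathbf I')-y\|\le\Delta\}.$$

Below, $C_1$ is a sufficiently large absolute constant.

> **Algorithm 2: Workloads under User-level PDP**
>
> 1. Let $b_i=\ln(8(i+1)^2/\beta)$, and draw $\nu,\nu_0,\nu_1,\ldots\sim\mathrm{Lap}(1)$. Find the first $i\ge0$ with $\mathrm{dist}(\mathbf I,\mathcal E_{2^i})+16\nu_i\le24b_i+8\nu$. Set $\alpha=2^i$ and $b=b_i$.
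> 2. Set $t=\lceil2\log_2(2k)\rceil$, $L=C_1\ln^2(2k)\,(\ln(2Nk)+b)$, $\theta=C_2L\alpha\sqrt{\ln2k}$, and $\Delta_\ell=\alpha+4\ell\theta$.
> 3. Sample $y_0\in\alpha\mathbb Z^k$ with probability proportional to $\exp(-g_{\alpha,\Delta_0}(\mathbf I,y_0)/8)$.
> 4. For $\ell=1,\dots,t$: let $\mathcal C=\mathcal C(2^{t-\ell+1},\theta)$, and sample $y_\ell\in y_{\ell-1}+\mathcal C-\mathcal C$ with probability proportional to $\exp(-g_{\alpha,\Delta_\ell}(\mathbf I,y_\ell)/(4t))$.
> 5. Return $y_t$.

**Theorem 6.3.** *For every workload and every $\Phi:\mathcal U\to(0,1]$, Algorithm 2 is $\Phi$-PDP. If $\mathbf I$ is $\alpha^*$-narrow with $\alpha^*\ge1$, then with probability at least $1-\beta$,*

$$\|y_t-Q(\mathbf I)\|=O\Big(\alpha^*\ln^{3.5}(2k)\,\ln\frac{2Nk\ln(4\alpha^*)}\beta\Big).$$

*In particular, the bound (2) holds on every instance.*

*Proof. Privacy.* We first check that the distributions are defined on every input. Line 1 halts almost surely, since every instance is narrow at some scale. In line 3, the point 0 has finite score. By Corollary 4.5(a), a point of score below $r$ has norm $O(\alpha(1+c(\mathbf I)+r))$. There are polynomially many such points in $r$, so the normalizer is finite. In line 4, $y_{\ell-1}$ is itself a candidate of finite score.

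Each score is the distance to a set that depends only on earlier outputs, so it is Lipschitz or identically infinite. By Lemmas 3.3 and 3.2, lines 1 and 3 each cost $\Phi/4$, and each iteration of line 4 costs $\Phi/(2t)$. The total is $\Phi$.

*Utility.* With probability at least $1-\beta/3$, we have $|\nu|\le b_0$ and $|\nu_i|\le b_i$ for all $i$. Line 1 then stops no later than the first $i$ with $2^i\ge\alpha^*$. So $\alpha\le2\alpha^*$ and $\mathrm{dist}(\mathbf I,\mathcal E_\alpha)\le48b$. Fix $\mathbf I^*\in\mathcal E_\alpha$ with

$$\mathrm{dist}(\mathbf I,\mathbf I^*)\le49b\le L/2.$$

By (3) and Corollary 4.5(a), any two $\alpha$-narrow instances $\mathbf I',\mathbf I''$ satisfy

$$\|Q(\mathbf I')-Q(\mathbf I'')\|\le220\,\alpha\max\{1,\mathrm{dist}(\mathbf I',\mathbf I'')\}.\tag{6}$$

We show by induction on $\ell$ that, apart from small failure probabilities,

$$g_{\alpha,\Delta_\ell}(\mathbf I,y_\ell)<L\,2^{t-\ell-1}.\tag{7}$$

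Note that (7) provides an instance $\mathbf I_\ell\in\mathcal E_\alpha$ with $\|Q(\mathbf I_\ell)-y_\ell\|\le\Delta_\ell$ and $\mathrm{dist}(\mathbf I_\ell,\mathbf I^*)\le L2^{t-\ell}$.

*Base case.* A grid point nearest to $Q(\mathbf I^*)$ has score at most $49b$. For $r\ge49b$, (6) places every grid point of score below $r$ within $441\alpha r$ of $Q(\mathbf I^*)$. There are at most $(883r)^k$ such points.

Let $r_0=L2^{t-1}\ge2Lk^2$. For large $C_1$, we have $(883(r+1))^k\le e^{r/16}$ for all $r\ge r_0$. Grouping the scores into unit intervals shows that (7) fails with probability at most

$$e^{49b/8}\sum_{i\ge0}e^{-(r_0+i)/16}\le17e^{49b/8-r_0/16}\le\beta/3.$$

*Inductive step.* Let $\sigma=2^{t-\ell+1}$. By (3),

$$Q(\mathbf I^*)-Q(\mathbf I_{\ell-1})=Q(\mathbf J)-Q(\mathbf J'),$$

where $\mathbf J$ and $\mathbf J'$ are sub-instances of $\alpha$-narrow instances and have cost at most $L\sigma$. By Theorem 6.2, each term on the right is within $2\theta$ of a codeword. So some candidate is within $\Delta_{\ell-1}+4\theta=\Delta_\ell$ of $Q(\mathbf I^*)$, and its score is at most $49b$.

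Now use Lemma 3.2, (5) and $\sigma\le8k^2$. Except with probability $\beta/(3t)$, the score of $y_\ell$ is at most

$$49b+4t\Big(2\ln|\mathcal C|+\ln\frac{3t}\beta\Big)=O\big(\sigma\ln^2(2k)(\ln(2Nk)+b)\big).$$

The implied constant does not depend on $C_1$. For large $C_1$ the bound is below $L\sigma/4$, which is (7).

*Conclusion.* With probability at least $1-\beta$, (7) holds for $\ell=t$. Then (6) gives $\|y_t-Q(\mathbf I^*)\|\le\Delta_t+220\alpha L$. Both $\mathbf I$ and $\mathbf I^*$ are $2\alpha^*$-narrow, so (6) at that scale gives $\|Q(\mathbf I^*)-Q(\mathbf I)\|=O(\alpha^*b)$. The total is

$$O\big(\alpha^*\ln^{3.5}(2k)(\ln(2Nk)+b)\big),\qquad b\le\ln\big(8\log_2^2(4\alpha^*)/\beta\big).$$

This is the stated bound. Theorem 4.3 allows $\alpha^*=O(\ln2k)\cdot\mathrm{OPT}^+(\mathbf I)$, which gives (2). □

Sub-instances of a narrow instance are narrow, so Algorithm 2 with $\beta=1/4$ is itself a competitor in Definition 3.1. The least scale $\alpha\ge1$ at which $\mathbf I$ is narrow therefore characterizes $\mathrm{OPT}^+(\mathbf I)$, up to the logarithmic factors in Theorems 4.3 and 6.3.

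### 6.3 Handling SQL Queries

Compute the join without aggregating. Each join result becomes a record, owned by the users that it references. Its type is the tuple of attributes that the queries read, and $q_x$ lists its contribution to each aggregate. Selections and `GROUP BY` clauses only change the vectors $q_x$. Queries over different joins use disjoint sets of types. Negative contributions need no special treatment.

Deleting tuples that reference $u$ moves the instance by distance at most $\Phi(u)$. The privacy proof uses nothing more, so Algorithm 2 is also private under foreign-key deletions.

As in the model of [28], the benchmark allows any subset of a user's records to be deleted. We make no comparison with a competitor that must be accurate only on joins of sub-databases.

## 7 LIMITS

Two features of (2) cannot be removed. Both follow from the standard packing argument [18].

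**Proposition 7.1.** *Let $\Phi\equiv1$ on an infinite set of users.*

*(a) For $8\le N\le2^k$, there is a workload on which every $\Phi$-PDP mechanism has error $\Omega(\ln N)\cdot\mathrm{OPT}^+(\mathbf I)$ on some $\mathbf I$, with probability above $1/2$.*

*(b) Let $k\ge4$, and replace the radius $2k\ln(4k)$ in Definition 3.1 by $r\ge1$. For the separate workload, the same conclusion holds with ratio $\Omega(k/r)$.*

*Proof.* Suppose more than $2e^n$ instances, each of cost at most $n$, have answers pairwise at least $2\gamma$ apart. If a mechanism had error below $\gamma$ with probability at least $1/2$ on each, its output on the empty instance would have total probability above 1.

For (a), let the $q_x$ be distinct vectors in $\{\pm1\}^k$, and let $n=\lceil\ln(N/2)\rceil-1$. In $\mathbf I_x$, each of $n$ users is the sole owner of a record of type $x$ and value 1. We may take $\gamma=n$. A competitor counts such users, adds $\mathrm{Lap}(1)$ and multiplies by $q_x$. Hence $\mathrm{OPT}(\mathbf I_x)\le\ln4$.

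For (b), let $n=\lfloor k/2\rfloor$. For each set $S$ of queries, give each of $n$ users the value 1 in every query of $S$. These $2^k$ instances allow $\gamma=n/2$. Within radius $r$ of any one of them, the constant output $Q(\mathbf I)$ has error at most $r$. □

## 8 CONCLUSION AND FUTURE DIRECTIONS

Sun et al. showed that for one query, not knowing the best thresholds costs only logarithmic factors. We have shown that for the maximum error of any linear workload under pure user-level PDP, not knowing the best *mechanism* costs only factors polylogarithmic in the workload and domain sizes, together with a double logarithm. For separate queries with one owner per value, a polylogarithmic ratio is attained efficiently and without knowing future queries.

The main open question is whether the two results can be combined. We do not know whether (2) is attainable in time polynomial in $N$, $k$ and the instance size, or online when records are shared. We have also not optimized the exponents or constants, and we report no experiments.

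## REFERENCES

[1] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.

[2] S. Bhattacharya, M. Henzinger, D. Nanongkai, and C. Tsourakakis. Space- and time-efficient algorithm for maintaining dense subgraphs on one-pass dynamic streams. *STOC*, 2015.

[3] J. Błasiok, M. Bun, A. Nikolov, and T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.

[4] A. Blum, K. Ligett, and A. Roth. A learning theory approach to noninteractive database privacy. *J. ACM*, 60(2), 2013.

[5] H. Chen, D. N. Sridharan, and D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

[6] M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[7] A. Deshpande and K. Varadarajan. Sampling-based dimension reduction for subspace approximation. *STOC*, 2007.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

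[9] T. Dick, A. Kulesza, Z. Sun, and A. T. Suresh. Subset-based instance optimality in private estimation. *ICML*, 2023.

[10] W. Dong, J. Fang, K. Yi, Y. Tao, and A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. *SIGMOD*, 2022.

[11] W. Dong, D. Sun, and K. Yi. Better than composition: How to answer multiple relational queries under differential privacy. *Proc. ACM Manag. Data*, 1(2), 2023.

[12] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.

[13] H. Ebadi, D. Sands, and G. Schneider. Differential privacy: Now it's getting personal. *POPL*, 2015.

[14] J. Fang, W. Dong, and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.

[15] V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

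[16] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[17] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.

[18] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[19] Z. Jorgensen, T. Yu, and G. Cormode. Conservative or liberal? Personalized differential privacy. *ICDE*, 2015.

[20] H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.

[21] S. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.

[22] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7(2), 1986.

[23] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

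[24] S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 63(3), 2016.

[25] S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. *STOC*, 2012.

[26] H. Hadwiger. Das Wills'sche Funktional. *Monatsh. Math.*, 79, 1975.

[27] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

[28] D. Sun, W. Dong, Y. Qiu, and K. Yi. Personalized truncation for personalized privacy. *Proc. ACM Manag. Data*, 2(6), Article 249, 2024.
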